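# Contact relation algebras of topologically invariant domains of plane regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which sets of plane regions admit an extensional composition table. Let $D$ be a nonempty set of bounded regions, each bounded by finitely many disjoint Jordan curves, and suppose that $D$ is invariant under homeomorphisms of the plane. Let $D^c$ be $D$ together with the closed complements of its members. When $D$ is the set of Jordan disks, the contact relation algebras of $D$ and $D^c$ are known to be the RCC8 and RCC11 algebras. We show that for every other such $D$, both algebras have an undecidable word problem and are therefore infinite. Thus admitting a single shape with a hole, or with a second component, rules out every finite extensional refinement of RCC8.

## 1 Introduction

Much of qualitative spatial reasoning is carried out with composition tables. One fixes finitely many jointly exhaustive and pairwise disjoint (JEPD) relations between regions, and records what the relations from $x$ to $y$ and from $y$ to $z$ allow for $x$ and $z$. The best known example is the RCC8 table of the Region Connection Calculus (RCC) [16], whose relations are all defined from the contact relation $\mathbf C$.

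A table is *extensional* on a set of regions if each entry is exactly the relational composition. Bennett, Isli and Cohn [1] asked whether an extensional table can always be reached by refining the base relations. For RCC8 this is a question about the *contact relation algebra* (CRA), the algebra of binary relations generated by $\mathbf C$: a finite extensional refinement exists precisely when the CRA is finite.

Düntsch, Schmidt and Winter [5] showed that the CRA of every RCC model contains 25 JEPD relations, and Mormann [15] split some of these further with his hole relation. Li, Li and Ying [12] used holes to construct infinite chains in the CRA of the regular closed subsets of $\mathbb R^n$. They concluded that an extensional table should be sought on a smaller set of regions.

Several such sets are known. Round disks represent the RCC8 algebra [6], and round disks with their complements represent its refinement RCC11 [12]. The same holds for Jordan disks, by Li and Ying [11] for RCC8 and by Li and Li [10] for RCC11. The paper [11] also proves a maximality property of the Jordan disks among extensional models of the RCC8 table.

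These results concern two particular tables. They leave open the possibility that a somewhat larger stock of shapes has a somewhat larger table. For example, Vasardani and Egenhofer [18] distinguish 152 relations between regions with one hole and study their compositions. We therefore ask the following question, which we have not found in the literature: *if the admissible regions are specified by their topological shapes, which choices give a finite CRA?*

We answer it for bounded plane regions whose boundaries consist of finitely many disjoint Jordan curves, taken with or without their complements. The Jordan disks are the only such choice. For each of the continuum many other choices, no algorithm decides whether two terms in $\mathbf C$ denote the same relation. This applies already to the annuli, and to the unions of two disjoint disks.

Undecidability is known for richer spatial languages. These include first-order mereotopology [3, 4], modal logics of RCC8 with freely interpreted propositional variables [13], and constraint languages with Boolean operations and connectedness predicates [8]. A CRA has only three variables and one fixed predicate, and our sets of regions need not be closed under unions or intersections. On disks this language defines only unions of RCC8 relations.

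Our method is to let one region hold two things, a fixed background and a movable marker. The marker is a hole or a spare component. Two crossing backgrounds determine a set of cells, and the two markers behave as two variables ranging over these cells. We then encode tilings by distances between cells. The way of forcing a grid with two variables is adapted from the standard one for two-variable logics [7]; for distance predicates see [9].

Section 2 fixes the setting and collects the basic definable relations. Section 3 encodes tilings in the cells of two regions. Sections 4 and 5 construct the markers, from holes and from components respectively. The classification is drawn in Section 6, and Section 7 lists some remaining questions.

## 2 Contact relation algebras of plane regions

### 2.1 Regions and domains

In this paper a *region* is a regular closed subset of $\mathbb R^2$ whose boundary is a nonempty finite union of pairwise disjoint Jordan curves. A *disk* is a bounded region with one boundary curve. We write $-x$ for the closure of $\mathbb R^2\setminus x$. Exactly one of $x$ and $-x$ is bounded.

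A region has finitely many components, and each is a region with connected interior. A *face* of $x$ is a component of $\mathbb R^2\setminus x$. The *hull* $\hat x$ of a bounded region is the complement of its unbounded face. It is a finite union of disjoint disks, and $\partial\hat x\subseteq x$. A *copy* of a region is its image under a homeomorphism of the plane.

**Definition 2.1.** A *domain* is a nonempty set $D$ of bounded regions that is closed under taking copies. We put $D^c=D\cup\{-x:x\in D\}$.

For $U=D$ or $U=D^c$, let $\mathrm{CRA}(U)$ be the algebra of relations on $U$ generated by
$$x\,\mathbf C\,y\iff x\cap y\ne\emptyset$$
under the Boolean operations, composition $\circ$, converse $^\sim$ and identity $1'$. Its *word problem* is to decide whether two terms in $\mathbf C$ denote the same relation.

A point is *accessible* from an open set $O$ if it is an endpoint of an arc whose other points lie in $O$. Points of $O$ count as accessible. We use four standard consequences of the Schoenflies theorem (see [14]).

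* **(S1)** Every region has a copy bounded by round circles. Hence a region looks like a half-plane near each boundary point. Also, every neighbourhood of a region $x$ contains a copy of $x$ that has $x$ in its interior.
* **(S2)** Given two lists of $r$ pairwise disjoint disks in a connected open set $O$, some homeomorphism that is the identity outside $O$ takes the first list to the second.
* **(S3)** Finitely many points accessible from a connected open set $O$ lie on the boundary of a disk whose remaining points are in $O$.
* **(S4)** If a disk $Z\subseteq x$ meets $\partial x$ exactly in an arc, then the closure of $x\setminus Z$ is a copy of $x$. The homeomorphism can be chosen to take each old face onto the new face containing it.

**Lemma 2.1.** *Let $D$ be a domain.*

1. *If $Z$ is a disk and $V\subseteq Z$, $V'\subseteq\mathbb R^2\setminus Z$ are nonempty open sets, then some $w\in D$ agrees with $Z$ outside a compact subset of $V\cup V'$.*
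2. *Finitely many points accessible from a connected open set $O$ lie in some $w\in D$ whose remaining points are in $O$.*

*Proof.* Take any member of $D$. By (S2), move one disk of its hull onto $Z$ and the others into $V'$. The boundary curves in $Z^\circ$ lie in finitely many disjoint disks, which (S2) moves into $V$. This proves (1). For (2), take $Z$ from (S3) and apply (1) with $V'=O\setminus Z$. ∎

### 2.2 Some definable relations

We call the members of $\mathrm{CRA}(U)$ *definable*. A subset of $U$ is definable if the identity relation on it is. Consider a Boolean combination of definable relations between $s$ and $x$ and between $s$ and $y$. Quantifying it over $s\in U$ gives a definable relation between $x$ and $y$ (cf. [17]). All our definitions are iterations of this step.

Two regions *overlap* if their interiors meet. We write $x\ll y$ for $x\subseteq y^\circ$. We say that $w$ *cuts* $x$ if $\partial w\cap x^\circ\neq\emptyset$. Equivalently, some component of $x$ overlaps both $w$ and $-w$. Finally, $\mathbf I(s,x)$ means that $s$ lies in one component of $x$.

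**Lemma 2.2.** *Inclusion, overlap, $\ll$ and cutting are definable on $D$ and on $D^c$. The relations $y=-x$ and $\mathbf I$ are definable on $D^c$.*

*Proof.* Lemma 2.1(2) supplies the witnesses for the following equivalences.

* $x\subseteq y$ iff every $s$ that meets $x$ meets $y$.
* $x$ overlaps $y$ iff some $s$ lies in both.
* $x\ll y$ iff every $s$ that meets $x$ overlaps $y$.
* $w$ cuts $x$ iff some $s$ satisfies $s\subseteq w$, $s\not\ll w$ and $s\ll x$.
* $y=-x$ iff the $s$ contained in $y$ are exactly those that do not overlap $x$.

Next, $\mathbf I(s,x)$ holds iff $s\subseteq x$ and there is no $w$ such that $w$ does not cut $x$ while both $w$ and $-w$ overlap $s$. Indeed, any two components of $x$ are separated by a Jordan curve lying in a face of $x$. Lemma 2.1(1), with $V$ and $V'$ in that face, turns this curve into such a $w$. ∎

### 2.3 Dual relations

The left and right duals of [12] reduce our task to the study of $D^c$.

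**Lemma 2.3.** *If $\mathrm{CRA}(D)$ has a decidable word problem, then so has $\mathrm{CRA}(D^c)$.*

*Proof.* For a relation $\mathbf Q$ on $D^c$ and signs $\epsilon,\eta$, put
$$\mathbf Q^{\epsilon\eta}=\{(x,y)\in D^2:(\epsilon x,\eta y)\in\mathbf Q\}.$$
The four blocks of $\mathbf C$ are $\mathbf C$, the relation $\not\ll$, its converse, and the universal relation. The blocks of $1'$ are $1'$ or empty. Boolean operations act blockwise, converse transposes the blocks, and
$$(\mathbf Q\circ\mathbf S)^{\epsilon\eta}=\bigcup_\zeta\mathbf Q^{\epsilon\zeta}\circ\mathbf S^{\zeta\eta}.$$
So from a term on $D^c$ we can compute terms on $D$ for its four blocks. ∎

## 3 Cells and tilings

### 3.1 The cells of a pair of regions

Let $a,b$ be regions, and put $A=\mathbb R^2\setminus a$ and $B=\mathbb R^2\setminus b$. A *cell* of $(a,b)$ is a component of $A\cap B$. A *bridge* is a component of $A\cap b^\circ$. For a cell or bridge $e$, put $[e]=A\cap\overline e$.

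By (S1), every point of $[e]$ is accessible from $e$. Moreover, a point of $A$ lies in $[e]$ for at most one cell $e$ and at most one bridge $e$.

Two distinct cells $c,c'$ are *adjacent* if, for some bridge $e$, the set $[e]$ meets both $[c]$ and $[c']$. Let $\alpha$ be the distance in this graph, with values in $\mathbb N\cup\{\infty\}$. Interchanging $a$ and $b$ gives a second distance $\beta$ on the same cells.

Let $\mathcal L$ be the first-order language with only two variables $u,v$, which may be requantified, and with binary predicates $\alpha\le n$ and $\beta\le n$ for $n\in\mathbb N$. Every nonempty set $\Gamma$ of cells is an $\mathcal L$-structure. Distances are always measured in the graphs of all cells.

### 3.2 Encoding a tiling

By Berger's theorem [2], it is undecidable whether a finite set $T$ of Wang tiles tiles $\mathbb Z^2$. By compactness, $T$ tiles $\mathbb Z^2$ iff it tiles $\mathbb N^2$.

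**Proposition 3.1.** *Fix a region $a_0$ and a face $W$ of $a_0$. From $T$ one can compute an $\mathcal L$-sentence $\varphi_T$ with the following properties.*

1. *If $\varphi_T$ holds in some set of cells of some pair of regions, then $T$ tiles $\mathbb N^2$.*
2. *If $T$ tiles $\mathbb N^2$, then there are copies $a=f(a_0)$ and $b=g(a_0)$, each cutting every component of the other, such that $f(W)\cap g(W)\ne\emptyset$ and $\varphi_T$ holds in every set of cells of $(a,b)$ that includes all cells in $f(W)\cap g(W)$.*

*Proof.* We may assume that $a_0$ is bounded by round circles. Let $b_0$ be a translate of $a_0$ by a small nonzero vector. Each boundary circle then crosses its translate twice, so each of $a_0,b_0$ cuts every component of the other. The pair has finitely many cells, say $\nu$.

Choose an even integer $\kappa\ge\max(\nu,200|T|)$. A *label* consists of a tile and a *position* in $(\mathbb Z/10)^2$. Give the labels distinct even codes in the interval $(\kappa,2\kappa]$.

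*The sentence.* Let $\varepsilon_j(u,v)$ say that $\alpha(u,v)=\beta(u,v)=j$, and put
$$\lambda_j(u)=\exists v\Big(\bigvee_{i\le2\kappa}\varepsilon_i(u,v)\ \wedge\ \exists u\,\varepsilon_j(u,v)\Big).$$
We say that $u$ has the label with code $\ell$ if
$$\lambda_{\ell-1}(u)\wedge\neg\lambda_\ell(u)\wedge\neg\lambda_{2\kappa}(u).$$

Write $\delta_k$ for $\alpha$ when $k$ is even and for $\beta$ when $k$ is odd. Let $H(u,v)$ say that, for some $(m,n)$, the elements $u,v$ have positions $(m,n),(m+1,n)$ and $\delta_{m+n+1}(u,v)\le4\kappa$. Define $V(u,v)$ in the same way, with $(m,n+1)$ in place of $(m+1,n)$. The sentence $\varphi_T$ is the conjunction of the following conditions.

* **(A1)** Some element has a label, and no element has two.
* **(A2)** Every labelled element has an $H$-successor and a $V$-successor. The tiles of every $H$-pair match horizontally, and those of every $V$-pair match vertically.
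* **(A3)** If $u,v$ have positions $(m+1,n),(m,n+1)$ and $\delta_{m+n+1}(u,v)\le8\kappa$, then $\delta_{m+n}(u,v)\le8\kappa$.
* **(A4)** If $u,v$ have positions $(m,n),(m+1,n)$ and $\delta_{m+n+1}(u,v)\le12\kappa$, then $H(u,v)$.

*Proof of (1).* Suppose $H(c,c')$, $V(c,d)$ and $V(c',d')$, where $c$ has position $(m,n)$. The triangle inequality gives $\delta_{m+n+1}(c',d)\le8\kappa$. By (A3), $\delta_{m+n}(c',d)\le8\kappa$, and so $\delta_{m+n}(d,d')\le12\kappa$. By (A4), $H(d,d')$.

Now choose an infinite $H$-chain, and an infinite $V$-chain starting at each of its members. By what we have just shown, their tiles form a tiling of $\mathbb N^2$.

*The construction for (2).* Fix a tiling of $\mathbb N^2$. We first draw two trees in an auxiliary half-plane $\{(s,t):t\ge-1\}$.

For $k\ge0$, let *strand $k$* begin as the segment $[-k-3,k+3]\times\{k\}$. To make a *twist* of even size $\ell$ at *level* $k$ and *column* $i$, modify strands $k$ and $k+1$ inside the box $|s-i|<\frac12$, $k\le t\le k+1$. They are to remain graphs of piecewise linear functions and to cross exactly $\ell$ times there. We make the following twists.

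* For each $(m,n)\in\mathbb N^2$, an *ordinary twist* $(m,n)$ at level $m+n$ and column $m-n$. Its size is the code of the label formed by the tile at $(m,n)$ and the residues of $m,n$.
* At each level $k$, two *buffers* of size $20\kappa$, in columns $\pm(k+2)$.

Along strand $k$ there is one ordinary twist in each column from $-k$ to $k$, alternately of levels $k$ and $k-1$. Every strand has buffers at both ends.

Extend the even strands to the left until they reach the ray $\{(-t-5,t):t\ge-1\}$. Extend the odd strands to the right until they reach the ray $\{(t+5,t):t\ge-1\}$. Together with these rays they form two locally finite trees, each with one end.

Take thin closed regular neighbourhoods of the trees, meeting in one small quadrilateral at each crossing. Adding the point at infinity turns them into disks $Z_a,Z_b$. Each meets the line $t=-1$ in an arc, its *root*.

Let $\gamma$ be a boundary circle of $W$, and $\gamma'$ its translate. Near one point of $\gamma\cap\gamma'$, embed the compactified half-plane in $a_0\cap b_0$. Do this so that it meets $\partial a_0\cup\partial b_0$ only in the two roots, with the root of $Z_a$ on $\gamma\setminus\gamma'$ and that of $Z_b$ on $\gamma'\setminus\gamma$. Put
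$$a=\overline{a_0\setminus Z_a},\qquad b=\overline{b_0\setminus Z_b}.$$
By (S4) these are copies $f(a_0)$ and $g(a_0)$. Each still cuts every component of the other.

The cells of $(a,b)$ are the $\nu$ *old* cells and one new cell for each crossing. The new cells lie in $f(W)\cap g(W)$. Along an even strand, $\alpha$ counts steps from one crossing to the next, and a path can leave the strand only at its left end. The same holds for $\beta$ along an odd strand, with the right end. Distances between old cells are unchanged.

*The labels.* Let $c$ be a crossing in an ordinary twist of level $k$, and suppose $\alpha(c,d)=\beta(c,d)\le2\kappa$. We claim that $d$ is in the same twist.

Because of the buffers, $d$ lies on both strands through $c$, so it has level $k$. Suppose it is in another twist. Every twist has more than $\kappa$ crossings, so the two twists are consecutive in their level. On strand $k+1$, an ordinary twist $(m,n)$ lies between them. On strand $k$, what lies between them is the twist $(m-1,n-1)$, a buffer, or nothing. In each case the numbers of intervening crossings differ. Hence $\alpha(c,d)\ne\beta(c,d)$, a contradiction.

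Within a twist, $\alpha$ and $\beta$ agree. So if the twist of $c$ has size $\ell$ and $j\le2\kappa$, then $\lambda_j(c)$ holds iff $j<\ell$. Thus $c$ has exactly its intended label.

A crossing in a buffer satisfies $\lambda_{2\kappa}$, so it has no label.

A crossing within $\alpha$-distance $2\kappa$ of an old cell lies in a left buffer, and is therefore at $\beta$-distance more than $2\kappa$ from all old cells. So when $\lambda_j$, with $j\le2\kappa$, is evaluated at an old cell, both witnesses must be old. This forces $j<\nu\le\kappa$, and old cells have no label either.

These conclusions hold in every set of cells that contains all the crossings.

*The axioms.* Condition (A1) is now clear. Two labelled cells at $\alpha$- or $\beta$-distance at most $12\kappa$ lie on a common strand, with at most eleven twists between them. Their coordinates $m$, and likewise $n$, then differ by at most $6$. Hence differences $0,\pm1$ between their positions modulo $10$ are the true differences.

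The twist $(m,n)$ is next to both $(m+1,n)$ and $(m,n+1)$ on strand $m+n+1$. This gives (A2) and (A4). The twists $(m+1,n)$ and $(m,n+1)$ are separated by a single ordinary twist on strand $m+n+2$. This gives (A3). ∎

### 3.3 Markings

We next say what is needed to evaluate $\mathcal L$ inside a CRA.

**Definition 3.1.** A *marking* on $U$ is a symmetric definable relation $\mathbf{Pos}$, together with an assignment of a *value* $(a,b,\Gamma,c,d)$ to each $(x,y)\in\mathbf{Pos}$. Here $a,b$ are regions, $\Gamma$ is a set of cells of $(a,b)$, and $c,d\in\Gamma$. We require that $(y,x)$ has the value $(b,a,\Gamma,d,c)$, and that the following hold.

* **(M1)** From $n$ one can compute a term $\mathbf A_n$ that holds of a pair in $\mathbf{Pos}$ iff $\alpha(c,d)\le n$.
* **(M2)** There is a term operation $\Diamond$ with the following property. For each $(x,y)\in\mathbf{Pos}$, with value $(a,b,\Gamma,c,d)$, there is a set $X\subseteq\mathbf{Pos}$ whose values are exactly the tuples $(a,b,\Gamma,c',d)$ with $c'\in\Gamma$, such that for all $\mathbf Q\subseteq\mathbf{Pos}$,
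$$(x,y)\in\Diamond\mathbf Q\iff X\cap\mathbf Q\neq\emptyset.$$

**Lemma 3.1.** *Given a marking, one can compute from each $\mathcal L$-formula $\psi(u,v)$ a term for the set of pairs in $\mathbf{Pos}$ whose value satisfies $\Gamma\models\psi(c,d)$.*

*Proof.* We use induction on $\psi$. For $\alpha\le n$ and $\beta\le n$, with the two variables in either order, take $\mathbf{Pos}\cap\mathbf A_n$ and $\mathbf{Pos}\cap\mathbf A_n^\sim$. Atoms with a repeated variable are true, and equality is $\alpha\le0$. Boolean operations are taken relative to $\mathbf{Pos}$.

If $\mathbf Q$ represents $\psi$, then $\mathbf{Pos}\cap\Diamond\mathbf Q$ represents $\exists u\,\psi$, and $\mathbf{Pos}\cap(\Diamond(\mathbf Q^\sim))^\sim$ represents $\exists v\,\psi$. ∎

## 4 Domains with connected hulls

In this section the holes of a region serve as its marker, while its hull stays fixed.

### 4.1 Holes as markers

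**Proposition 4.1.** *Let $E$ be a domain in which every member has a connected hull and no member is a disk. Then $\mathrm{CRA}(E)$ has an undecidable word problem.*

*Proof.* For $x\in E$, let $h(x)$ be the closure of $\hat x\setminus x$. It is a region, and $h(x)\ll\hat x$. Applying (S2) first to $\hat x$ and then, with (S3), to the disks forming the hull of $h(x)$, we obtain:

$(*)$ If $Z'\ll Z$ are disks and $p,q\in\partial Z'$, then some $x\in E$ has $\hat x=Z$ and $p,q\in h(x)\subseteq Z'$.

*Hulls and holes are definable.* The relation $\partial w\subseteq x$ says that every $s$ with $s\subseteq w$ and $s\not\ll w$ meets $x$. It implies $w\subseteq\hat x$, because $w$ is bounded and $\partial w$ misses the unbounded face of $x$. We claim that
$$y\subseteq\hat x\iff\text{every }s\subseteq y\text{ overlaps some }w\text{ with }\partial w\subseteq x.$$
The implication from right to left follows from the previous remark. For the other, use $(*)$ to choose $w$ with $\hat w=\hat x$ and with $h(w)$ inside a sufficiently small disk in $x^\circ$.

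It follows that the relations below are definable.

* $\hat y\subseteq\hat x$, which is the same as $y\subseteq\hat x$; hence also $\hat y=\hat x$.
* $\hat y\ll\hat x$, which says that $y\ll s\subseteq\hat x$ for some $s$.
* $s\subseteq h(x)$, which says that $s\subseteq\hat x$ and $s$ does not overlap $x$.

By Lemma 2.1(2), each point of a hull or of $h(x)$ lies in a member of $E$ contained in that set. So "$\hat z$ overlaps $\hat y$", "$h(x)\subseteq\hat z$" and "$h(x)$ meets $h(y)$" are definable too.

*The marking.* Define
$$\begin{aligned}
\mathbf{Out}(x,y)&\iff\exists z\,\big(h(x)\subseteq\hat z\ll\hat x\text{ and }\hat z\subseteq\hat y\big),\\
\mathbf{In}(x,y)&\iff\exists z\,\big(h(x)\subseteq\hat z\ll\hat x\text{ and }\hat z\text{ does not overlap }\hat y\big).
\end{aligned}$$
Put $a=-\hat x$ and $b=-\hat y$. Since $\hat z$ has connected interior, $\mathbf{Out}(x,y)$ implies $h(x)\subseteq[c]$ for a unique cell $c$ of $(a,b)$. Similarly, $\mathbf{In}(x,y)$ implies $h(x)\subseteq[e]$ for a bridge $e$.

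Let $\mathbf{Pos}=\mathbf{Out}\cap\mathbf{Out}^\sim$. Give $(x,y)$ the value $(a,b,\Gamma,c,d)$, where $\Gamma$ is the set of all cells and $c,d$ are the cells determined by $h(x),h(y)$.

For (M2), let $(x,y)\in\Diamond\mathbf Q$ iff $(x',y)\in\mathbf Q$ for some $x'$ with the same hull as $x$. By $(*)$, the holes of $x'$ can be placed in any cell.

For (M1), let $\mathbf A_n(x,y)$ say that for some $k\le n$ there are $x=x_0,x_1,\dots,x_{2k+1}$, all with the same hull, such that

* $h(x_{j-1})$ meets $h(x_j)$ for each $j\geq1$;
* $\mathbf{Out}(x_j,y)$ holds for odd $j$, and $\mathbf{In}(x_j,y)$ for even $j>0$;
* $h(x_{2k+1})$ meets $h(y)$.

This is definable, since each $x_j$ is compared only with its neighbours in the sequence and with $y$.

Given such a sequence, the cells determined by its odd terms begin with $c$ and end with $d$. Consecutive ones are equal or adjacent. Hence $\alpha(c,d)\le k$.

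Conversely, suppose $\alpha(c,d)=k\le n$. List the cells and bridges of a shortest path alternately as $c=e_1,e_2,\dots,e_{2k+1}=d$. Choose
$$p_0\in h(x),\qquad p_j\in[e_j]\cap[e_{j+1}]\quad(1\le j\le2k),\qquad p_{2k+1}\in h(y)\cap d.$$
By (S3) there is a disk $Z_j\subseteq[e_j]$ with $p_{j-1},p_j$ on its boundary. Then $(*)$ gives $x_j$ with hull $\hat x$ and $p_{j-1},p_j\in h(x_j)\subseteq Z_j$. Every disk is the hull of a member of $E$, so this sequence witnesses $\mathbf A_n(x,y)$.

Finally, apply Proposition 3.1 with $a_0$ the complement of a disk. By $(*)$, the resulting pair $(a,b)$ occurs in a value. So the term that Lemma 3.1 assigns to $\varphi_T$ is nonempty iff $T$ tiles $\mathbb N^2$. ∎

### 4.2 Recognizing bounded regions

To use this result in $D^c$ we need a definable set of bounded regions.

**Proposition 4.2.** *Let $D$ be a domain in which every member has a connected hull and some member is not a disk. Then $\mathrm{CRA}(D^c)$ has an undecidable word problem.*

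*Proof.* Let $\mathbf J(z,x)$ say that every $w$ which overlaps $x$ without cutting it also overlaps $z$. This holds whenever $z$ overlaps every component of $x$. Write $z\prec x$ if both regions have disconnected boundary and
$$z\ll x,\qquad\mathbf J(z,x),\qquad\mathbf J(-x,-z).$$
The relation $\prec$ is definable, since $\partial x$ is connected iff $\mathbf I(x,x)$ and $\mathbf I(-x,-x)$ both hold.

We claim that if $z\prec x$, then $z$ is bounded iff $x$ is. Otherwise $z$ is bounded and $x$ is not. Let $Z$ and $Y$ be the hulls of $z$ and $-x$. They are disks with disjoint boundaries.

Apply Lemma 2.1(1) to a disk slightly smaller than $Y$, with $V,V'$ disjoint from $x$. We obtain $w\subseteq Y$ that does not cut $x$, contains the bounded components of $x$, and misses the unbounded one. Bounded components exist because $-x$ is not a disk. There are three cases.

* If $Z\subseteq Y$, then $-w$ contradicts $\mathbf J(z,x)$.
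* If $Z\cap Y=\emptyset$, then $w$ contradicts $\mathbf J(z,x)$.
* If $Y\subseteq Z$, the first case applies to $-x\prec-z$.

This proves the claim.

Take $\theta\in D$ that is bounded by round circles and is not a disk. For small $\epsilon>0$, its closed $\epsilon$-neighbourhood $\theta_\epsilon$ is a copy of $\theta$, and $\theta+p\prec\theta_\epsilon$ for every vector $p$ with $|p|<\epsilon$. By repeated small translations, $\theta$ is therefore related to a region disjoint from it by $(\prec\cup\succ)^r$, for some $r\ge1$.

Let $E$ be the set of all regions in $D^c$ with this property, for this $r$. It is definable, nonempty and closed under copies. Any two unbounded regions meet, so the claim shows that the members of $E$ are bounded. None is a disk.

Thus Proposition 4.1 applies to $E$. Relativizing terms to $E$ reduces the word problem of $\mathrm{CRA}(E)$ to that of $\mathrm{CRA}(D^c)$. ∎

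## 5 Domains with a disconnected hull

Throughout this section, $D$ is a domain with a member $\theta$ whose hull is disconnected, and definability refers to $D^c$. Now a component will serve as the marker. The components of a region may be interchangeable, so we identify the marker by its relation to the other region.

### 5.1 Relations between components

Let $\mathbf O_2(y,x)$ say that $y$ overlaps at least two components of $x$. By (S2), a copy of $\theta$ fits into the union of any two disjoint disks so as to meet both. Hence $\mathbf O_2$ is definable:
$$\mathbf O_2(y,x)\iff\exists s\,\big(s\subseteq y\wedge s\subseteq x\wedge\neg\mathbf I(s,x)\big).$$
By Lemma 2.1(2), the formula $\exists s\,(\mathbf I(s,x)\wedge\mathbf O_2(s,y))$ says that some component of $x$ overlaps two components of $y$.

We also note that if neither of two regions cuts the other, then any two of their components that overlap are equal.

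Call $x\in D^c$ *plain* if each component of $x$ is also a component of some $w\in D^c$ that overlaps no other component of $x$.

**Lemma 5.1.** *Plainness is definable, and every member of $D$ is plain. For plain $x$, the relations "some component of $x$ lies in $y^\circ$" and "some component of $x$ lies in $y$" are definable.*

*Proof.* A region $x$ is plain iff every $s$ with $\mathbf I(s,x)$ lies in some $w$ such that neither of $w,x$ cuts the other and $\neg\mathbf O_2(w,x)$.

Let $K$ be a component of a region $w$, and suppose that $w$ is bounded or $K$ is unbounded. The part of $w$ in each face of $K$ is then compact. By (S1), a homeomorphism fixing $K$ pushes these parts as close to $\partial K$ as we wish. So every neighbourhood of $K$ contains a copy of $w$ having $K$ as a component. In particular, members of $D$ are plain.

Now let $K$ be a component of a plain $x$. Then every neighbourhood of $K$ contains a member of $D^c$ having $K$ as a component. If $x$ is bounded or $K$ is unbounded, this follows by applying the last paragraph to $x$. Otherwise we apply it to the witness of plainness, which is bounded because it does not overlap the unbounded component of $x$.

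Consequently, some component of $x$ lies in $y^\circ$ iff some $w\ll y$ overlaps $x$ without cutting it. By (S1) and the finiteness of the number of components, some component lies in $y$ iff, for every $y'\gg y$, some component lies in the interior of $y'$. ∎

Call a face $W$ of a region $a$ *usable* if there is a bounded connected region $M$ such that $\hat M\subseteq W$ and $a\cup M$ is a plain member of $D^c$. We call such an $M$ a *token* for $a$. By (S2), every disk in a usable face is the hull of a token. That token contains the boundary of the disk.

Write $\mathbf R(x,x')$ if $x,x'$ are plain and
$$x=a\cup M,\qquad x'=a\cup M',$$
where $M,M'$ are non-overlapping components of $x,x'$ respectively, and $a\ne\emptyset$ is the union of the remaining components of each. Write $\mathbf R_c(x,x')$ if in addition $M$ meets $M'$. Write $\mathbf R_u(x,x')$ if $\mathbf R(x,x')$ holds and $M$ lies in a usable face of $a$.

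**Lemma 5.2.** *The relations $\mathbf R$, $\mathbf R_c$ and $\mathbf R_u$ are definable.*

*Proof.* For plain regions, $\mathbf R(x,x')$ says that they overlap, neither cuts the other, $-x'$ overlaps exactly one component of $x$, and $-x$ overlaps exactly one component of $x'$. For $\mathbf R_c$, add that some $s\subseteq x$ meets $x'$ without overlapping it.

For $\mathbf R_u$, note that $s\ll M$ iff $s\ll x$ and $s$ is disjoint from $x'$. We require that for each such $s$ there is a plain $x''\subseteq x$ such that

1. $s$ overlaps $x''$ without cutting it;
2. no component of $x$ overlaps two components of $x''$;
3. $\neg\mathbf O_2(-x'',x)$.

If the face containing $M$ is usable, we obtain $x''$ by adding to $a$ a token in $s^\circ$.

Conversely, take $s$ inside a disk in $M^\circ$. By (1), a component $M''$ of $x''$ lies in $s$. By (2), it is the only component of $x''$ in $M$. So $-x''$ overlaps $M$, and (3) gives $x''=a\cup M''$. Thus $M''$ is a token. ∎

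### 5.2 Components as markers

Relative to a region $y$, each component of $x$ is of exactly one of four kinds:

* *cut* by $y$;
* *inner*, that is, contained in $y$;
* *outer*, that is, meeting $y$ without overlapping it;
* *far*, that is, disjoint from $y$.

Applying Lemma 5.1 to $y$ and to $-y$, we can define the following relations for plain $x$.

* $\mathbf{Cut}(x,y)$: every component of $x$ is cut.
* $\mathbf{In}(x,y)$: some component is not cut, and all such components are inner.
* $\mathbf{Out}(x,y)$: some component is not cut, and all such components are outer.
* $\mathbf{Far}(x,y)$: some component is far, and $(x,y)\in\mathbf R_u\circ\mathbf{Cut}$.

If $\mathbf{Far}(x,y)$ holds, then the far component must be the one replaced by $\mathbf R_u$. So $x=a\cup M$, where every component of $a$ is cut, and $M$ is far and lies in a usable face of $a$.

We call $\mathbf{In}$, $\mathbf{Out}$ and $\mathbf{Far}$ the three *states*. The next lemma shows that a change of state moves the marker and nothing else.

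**Lemma 5.3.** *Let $x=a\cup M$, where $M$ is the only component of $x$ not cut by $y$. Suppose that $\mathbf R(x,x')$ holds and that $(x,y)$ and $(x',y)$ are in two different states. Then $x'=a\cup M'$, where $M'$ is the only component of $x'$ not cut by $y$.*

*Proof.* The state of $(x',y)$ excludes components of the kind that $M$ has. Hence $M$ is the replaced component. The components of $a$ are cut, so the new component is the one that is not cut. ∎

Put $\mathbf{Pre}=\mathbf{Far}\cap\mathbf{Far}^\sim$. A pair in $\mathbf{Pre}$ has a unique decomposition
$$x=a\cup M,\qquad y=b\cup N,$$
in which $M$ is a component disjoint from $y$, $N$ is a component disjoint from $x$, and each of $a,b$ cuts every component of the other. The markers $M,N$ lie in cells $c,d$ of $(a,b)$. The cell $c$ lies in a usable face of $a$, and $d$ lies in a usable face of $b$.

**Lemma 5.4.** *From $n$ one can compute a term $\mathbf A_n\subseteq\mathbf{Pre}$ that holds of a pair in $\mathbf{Pre}$ iff $\alpha(c,d)\le n$.*

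*Proof.* Let $\mathbf A_n(x,y)$ say that $(x,y)\in\mathbf{Pre}$ and that for some $k\le n$ there are $x=x_0,x_1,\dots,x_{2k+1}$ such that

* $\mathbf R_c(x_{j-1},x_j)$ holds for each $j\ge1$;
* $\mathbf{Out}(x_j,y)$ holds for odd $j$, and $\mathbf{In}(x_j,y)$ for even $j>0$;
* no component of $y$ is disjoint from $x_{2k+1}$.

The last condition is definable because $y$ is plain.

Suppose such a sequence exists. By Lemma 5.3, $x_j=a\cup M_j$ for every $j$. Consecutive markers meet, and the last one meets $N$. For odd $j$ we have $M_j\subseteq[e_j]$ for a cell $e_j$, with $e_1=c$ and $e_{2k+1}=d$.

For even $j>0$, the marker $M_j$ lies in $b$ or in $N$. In the first case $M_j\subseteq[e]$ for a bridge $e$, so $e_{j-1}$ and $e_{j+1}$ are equal or adjacent. In the second case both equal $d$. Hence $\alpha(c,d)\le k$.

Conversely, suppose $\alpha(c,d)=k\le n$. List the cells and bridges of a shortest path as $c=e_1,\dots,e_{2k+1}=d$. They all lie in one face of $a$, which is usable because it contains $c$. Since the path is shortest, $M$ meets only $e_1$ and $N$ meets only $e_{2k+1}$.

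Choose $p_j\in[e_j]\cap[e_{j+1}]$ for $1\le j\le2k$. These points lie on $\partial b$. If $k>0$, follow an arc from $p_1$ through $c$ to its first point $p_0$ in $M$. Similarly, follow an arc from $p_{2k}$ through $d$ to its first point $p_{2k+1}$ in $N$. If $k=0$, let $p_0,p_1$ be the ends of an arc in $c$ that joins $M$ to $N$ and otherwise misses both.

In either case $p_{j-1}$ and $p_j$ are accessible from one component of $e_j\setminus(M\cup N)$. By (S3) there is a token $M_j$ that contains these two points and otherwise lies in that component. It is outer for odd $j$ and inner for even $j$. Consecutive markers meet without overlapping. So the regions $a\cup M_j$ witness $\mathbf A_n(x,y)$. ∎

**Proposition 5.1.** *If some member of a domain $D$ has a disconnected hull, then $\mathrm{CRA}(D^c)$ has an undecidable word problem.*

*Proof.* Call a cell of $(a,b)$ *good* if it lies in a usable face of $a$ and in a usable face of $b$. We first note the following.

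$(\dagger)$ Suppose each of $a,b$ cuts every component of the other. Let $M,N$ be disjoint connected regions lying in good cells, with $a\cup M$ and $b\cup N$ plain. Then $(a\cup M,\,b\cup N)\in\mathbf{Pre}$.

Indeed, take a small disk in the cell of $N$, disjoint from $M$, whose boundary meets both $N^\circ$ and the complement of $N$. A token for $a$ with this hull is cut by $b\cup N$. Replacing $M$ by this token witnesses $\mathbf{Far}$. The argument for $\mathbf{Far}^\sim$ is symmetric.

For $\mathbf Q\subseteq\mathbf{Pre}$ put
$$\Diamond\mathbf Q=\mathbf R\circ\big(\mathbf{In}\cap(\mathbf R\circ\mathbf Q)\big).$$
Let $(x,y)=(a\cup M,\,b\cup N)\in\mathbf{Pre}$. If $(x,y)\in\Diamond\mathbf Q$, two applications of Lemma 5.3 give a pair $(a\cup M',y)\in\mathbf Q$ with first marker $M'$. Its second marker is still $N$, because $a$ cuts every component of $b$. Conversely, if such a pair exists and $d$ is good, then $(x,y)\in\Diamond\mathbf Q$. For the intermediate step we use a token for $a$ inside $N^\circ$.

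Now put
$$\mathbf{Pos}=\mathbf{Pre}\cap\Diamond\mathbf A_0\cap(\Diamond\mathbf A_0)^\sim.$$
We claim that a pair in $\mathbf{Pre}$ belongs to $\mathbf{Pos}$ iff $c$ and $d$ are both good.

If $(x,y)\in\Diamond\mathbf A_0$, then by Lemma 5.4 the new marker $M'$ lies in $d$. So $d$ lies in a usable face of $a$ and is good. Symmetrically, the last conjunct makes $c$ good. Conversely, suppose both cells are good, and take a token $M'$ for $a$ in $d\setminus N$. By $(\dagger)$ and Lemma 5.4, $(a\cup M',y)\in\mathbf A_0$. Hence $(x,y)\in\Diamond\mathbf A_0$, and symmetrically $(y,x)\in\Diamond\mathbf A_0$. This proves the claim.

Give $(x,y)\in\mathbf{Pos}$ the value $(a,b,\Gamma,c,d)$, where $\Gamma$ is the set of good cells. Lemma 5.4 gives (M1). For (M2), let $X$ consist of the pairs $(a\cup M',y)\in\mathbf{Pos}$ with first marker $M'$. By $(\dagger)$, a token in $c'\setminus N$ realizes any prescribed $c'\in\Gamma$. So we have a marking.

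The region $\theta$ has at least two components. Choose a component $M$ whose hull is minimal under inclusion, so that $\hat M$ meets no other component. Put $a_0=\theta\setminus M$, and let $W$ be the face of $a_0$ containing $\hat M$. Since $\theta$ is plain, $W$ is usable.

Apply Proposition 3.1 to $a_0$ and $W$. If $T$ tiles $\mathbb N^2$, then for the resulting pair $(a,b)$ every cell in $f(W)\cap g(W)$ is good, so $\varphi_T$ holds in $\Gamma$. By $(\dagger)$ this pair occurs in a value. Together with Proposition 3.1(1), this shows that the term assigned to $\varphi_T$ by Lemma 3.1 is nonempty iff $T$ tiles $\mathbb N^2$. ∎

## 6 When does a domain have an extensional composition table?

We can now combine the two constructions with the known results for disks.

**Theorem 6.1.** *Let $D$ be a nonempty set of bounded plane regions, each bounded by finitely many disjoint Jordan curves, and suppose that $D$ is invariant under homeomorphisms of the plane.*

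1. *If $D$ is the set of Jordan disks, then $\mathrm{CRA}(D)$ is the RCC8 algebra and $\mathrm{CRA}(D^c)$ is the RCC11 algebra.*
2. *Otherwise both $\mathrm{CRA}(D)$ and $\mathrm{CRA}(D^c)$ have an undecidable word problem, and both are infinite.*

*Proof.* Part (1) is due to Li and Ying [11] and to Li and Li [10]. They prove, respectively, that the Jordan disks are an extensional model of the RCC8 table, and that the Jordan disks with their complements represent the RCC11 algebra.

For (2), note that any two disks are copies of each other, so $D$ has a member that is not a disk. If all hulls in $D$ are connected, Proposition 4.2 applies. If not, Proposition 5.1 applies. Thus $\mathrm{CRA}(D^c)$ has an undecidable word problem, and by Lemma 2.3 so has $\mathrm{CRA}(D)$. In a finite algebra terms can be evaluated from the operation tables, so both algebras are infinite. ∎

**Corollary 6.1.** *Let $D$ be as in Theorem 6.1, and let $U=D$ or $U=D^c$. Suppose that $\mathcal R$ is a finite JEPD set of relations on $U$, closed under converse, and that $\mathbf C$ and $1'$ are unions of members of $\mathcal R$. If the composition table of $\mathcal R$ is extensional, then $D$ is the set of Jordan disks.*

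*Proof.* The unions of members of $\mathcal R$ form a finite algebra of relations that contains $\mathrm{CRA}(U)$. ∎

## 7 Summary and outlook

We have determined when the CRA is finite for homeomorphism-invariant sets of bounded plane regions with finitely many disjoint boundary curves, with or without complements. RCC8 and RCC11 are the only finite algebras that occur, and every other algebra in this family has an undecidable word problem. Within this family, bounding the number of holes or components does not help unless it leaves only disks.

Two restrictions of the proof suggest further questions. First, our regions have no points at which the boundary touches itself, and we do not know whether the classification survives when such points are allowed. Second, the two regions built in Proposition 3.1 have infinitely many boundary crossings. The proof as given therefore does not cover sets of polygons that are invariant only under piecewise linear homeomorphisms. The corresponding classification in $\mathbb R^3$ also remains to be found.
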